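# Conservative Formulae in the Circumscription of a Unary Predicate

Claude

*Autonomous unpublished manuscript*

## Abstract

A conclusion in a nonmonotonic logic is conservative if, once drawn from a premise, it survives every addition to that premise. We determine the conservative formulae of first-order circumscription, with infinite models allowed, when one unary predicate $P$ is minimized, all other predicates are fixed, and the language is relational with infinitely many unary predicates. A sentence is conservative if and only if it is equivalent to one positive in $P$ and, for each formula $\eta(x,y)$, it follows from the existence of a sufficiently long induced $\eta$-path in $P$. This rests on a dichotomy for background theories that are preserved when $P$ shrinks and leave infinitely many unary predicates unused. Over such a theory, either some consistent premise has no minimal model, or the logic is smooth and every circumscription is first-order definable. The conservative formulae have a simple syntactic characterization if the number of non-unary predicates is zero or infinite. Otherwise they form a $\Pi^0_2$-complete set, and no recursively enumerable class of sentences captures them up to equivalence.

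## 1. Introduction

Circumscription (McCarthy, 1980) draws conclusions from a premise by considering only the models in which a chosen predicate, typically one expressing abnormality, is as small as possible. Such conclusions are provisional, since a stronger premise may have other minimal models. A reasoner who accumulates information would therefore like to know which conclusions are final. Engelfriet (1998) calls a sentence $\beta$ *conservative* if

$$\forall \alpha,\varphi:\ (\alpha\models_P\beta\ \Rightarrow\ \alpha\wedge\varphi\models_P\beta). \qquad (Conservativity)$$

He relates this property to the behaviour of $\beta$ along the preference order. We recall the notions involved.

**Definition 1 (Circumscription)** *Write $M\le_P N$ if the structures $M$ and $N$ differ at most in the interpretation of $P$, and $P^M\subseteq P^N$. Write $\alpha\models_P\beta$ if $\beta$ holds in every $\le_P$-minimal model of $\alpha$. A sentence is* upward (downward) persistent *if its truth is preserved when $P$ is enlarged (shrunk). The logic is* smooth *if every model of a sentence lies above a minimal model of that sentence.*

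Engelfriet proves that upward persistent formulae are conservative in every smooth preferential logic, and obtains the converse under an expressibility condition. Full first-order circumscription satisfies neither hypothesis. His Proposition 35 shows that even a contradiction can fail to be conservative, and the conservative formulae of this logic are left without a description. The counterexample is a chain of successors along which $P$ can be shrunk forever, as in the inconsistent circumscription of Etherington, Mercer, and Reiter (1985).

We will show that such chains are the only obstacle, provided that $P$ is unary and that further unary predicates are always available.

**Definition 2 (Paths and rays)** *Distinct elements $a_0,\dots,a_n$ of a structure form an $\eta$-*path *of length $n$ if $\eta(a_i,a_j)$ holds exactly when $|i-j|=1$. An infinite sequence $a_0,a_1,\dots$ of distinct elements with this property is an $\eta$-*ray*. The sentence $\mathit{Path}_n(\eta)$ says that $P$ contains an $\eta$-path of length $n$.*

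Our main result (Theorem 20) is that $\beta$ is conservative if and only if it is upward persistent and

$$\forall\eta\ \exists n:\ \mathit{Path}_n(\eta)\models\beta .$$

The definition of conservativity refers to the minimal models of arbitrary premises, which is a second-order notion. The criterion refers only to classical entailment. It also allows us to determine for which of our languages the conservative formulae have a syntactic characterization (Theorem 21).

The proof goes through a more general result about downward persistent background theories that leave infinitely many unary predicates unused (Theorem 19). Over such a theory, smoothness, Cautious Monotonicity, preservation of consistency and first-order definability of circumscription are all equivalent to the absence of rays in $P$.

Earlier conditions for these properties restrict the form of the premise. Minimal models exist for universal premises (Etherington et al., 1985) and almost universal ones (Lifschitz, 1986). Circumscription is first-order for separable premises (Lifschitz, 1985) and certain wider classes (Doherty, Łukaszewicz, & Szałas, 1997). Conservativity concerns all premises at once, so we will instead analyse the structures in which no ray can be defined.

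The closest result of that kind is due to Ossona de Mendez, Pilipczuk, and Siebertz (2025), and was refined by Mählmann (2025). If long paths cannot be defined in the coloured members of a class of finite graphs, then the class has bounded shrub-depth: it can be described by coloured trees of bounded height (Ganian et al., 2019). We need such a description for infinite structures with relations of any arity. Moreover, our hypothesis excludes rays only inside $P$. The rest of the structure may be as complicated as arithmetic, and a premise may quantify over all of it.

Section 2 introduces background theories and treats trees of bounded height. Section 3 reduces every theory without rays to such trees. The main results are in Section 4. Section 5 discusses their use, and Section 6 lists the remaining questions.

## 2. Background Theories and Hierarchies

### 2.1 Background Theories

**Assumption 1** *The language $\mathcal L$ is a countable, effectively given first-order language with equality, without function or constant symbols. It has infinitely many unary predicates, one of which is $P$. Its other predicates may have any positive arity.*

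Structures may be finite or infinite. We write $M[X]$ for $M$ with $P$ reinterpreted as $X$. Engelfriet works with finitely many predicates. In his terms, we study the sentences that remain conservative whenever finitely many unary predicates are added to the language.

**Definition 3 (Background theory)** *A* background theory *is a set $T$ of downward persistent sentences in which infinitely many unary predicates do not occur.* Circumscription over $T$ *is the preferential logic obtained by restricting $\le_P$ to the models of $T$. We call $T$* rayless *if for no formula $\eta(x,y)$ and no model $M$ of $T$ there is an $\eta$-ray in $P^M$.*

For example, $T$ may contain arbitrary sentences that do not mention $P$, together with upper bounds on $P$. By downward persistence, a model of $T$ is minimal among the models of $T\cup\{\alpha\}$ exactly when it is a minimal model of $\alpha$. By compactness, $T$ is rayless if and only if for every $\eta$ there is an $n$ with $T\models\neg\mathit{Path}_n(\eta)$.

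A unary predicate other than $P$ is *fresh* if it occurs neither in $T$ nor in the formulae under discussion. Fresh predicates can name elements and subsets of a model of $T$. Hence a rayless theory also excludes rays defined with parameters, or with the help of finitely many arbitrary subsets.

### 2.2 Hierarchies

**Definition 4 (Hierarchy)** *A* hierarchy *of size $h$ on a non-empty set $A$ consists of $h$ subsets of $A$, called colours, and equivalence relations $E_0\supseteq E_1\supseteq\dots\supseteq E_h$, where $E_0=A\times A$ and $E_h$ is equality. A structure is $h$-*hierarchical *if its domain carries a hierarchy of size $h$ in which all its relations are definable without quantifiers and without parameters.*

The classes of $E_i$ are the *nodes* of level $i$, and the nodes of level $i+1$ inside such a node are its *children*.

Let $\bar X$ be a tuple of subsets of $A$, and let $m\ge1$. The *$m$-profile* of a node of level $h$ records which colours and which members of $\bar X$ contain its element. The $m$-profile of any other node records how many children it has of each $m$-profile, where every count of at least $m$, finite or infinite, is recorded as $m$. There are finitely many $m$-profiles, and each is first-order definable. For $m'\geq m$, the $m'$-profile determines the $m$-profile.

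For finite structures, the following collapse of monadic second-order logic is known (Elberfeld, Grohe, & Tantau, 2012; Gajarský & Hliněný, 2015). The usual counting argument also covers infinite ones.

**Proposition 5 (Profiles)** *Fix $h$. For every monadic second-order formula $\theta(\bar X)$ there is an $m$ such that its truth in a hierarchy of size $h$ depends only on the $m$-profile of the root. In particular, on these hierarchies $\theta$ is equivalent to a first-order formula.*

**Proof:** Represent elements by singleton sets. Being a singleton, and all atomic formulae, are then decided by the 2-profile of the root. Boolean connectives cause no difficulty. For quantifiers it suffices to prove the following.

For each $m$ there is an $m'$ with this property: if two nodes of the same level, possibly in different hierarchies, have the same $m'$-profile for $\bar X$ and $\bar X'$, then for every subset $Y$ of the first there is a subset $Y'$ of the second such that $\bar XY$ and $\bar X'Y'$ give the same $m$-profile.

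At level $h$ this is clear. Suppose that $m''$ works for the children. Let $k$ be the number of possible $m$-profiles of a child for $\bar XY$; we call these extended profiles. Put $m'=\max(m'',km)$, and consider on both sides the children with a given $m''$-profile.

If there are fewer than $m'$ of them, their numbers agree, and we pair them off. Otherwise there are at least $km$ on each side, and on the first side some extended profile $t$ occurs at least $m$ times. On the second side, assign each extended profile as often as it occurs on the first side, stopping at $m$, and assign $t$ to all remaining children. By induction, every assignment can be realized by a subset of the child. The union of these subsets is the required $Y'$. □

Call a family of sets *smooth* if each member includes a minimal member. A finite union of smooth families is smooth. Indeed, we can keep passing to a strictly smaller set that is minimal in one of the families, and no family can be used twice. A finite product of smooth families on disjoint sets is clearly smooth too.

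**Proposition 6 (Minimal solutions)** *In any hierarchy, the sets $X$ that satisfy a given first-order sentence $\theta(X)$ form a smooth family.*

**Proof:** Take $m$ from Proposition 5. Let $\mathcal F(Z,t)$ be the family of subsets of the node $Z$ that give it the $m$-profile $t$. It suffices to show that every $\mathcal F(Z,t)$ is smooth. We use induction, starting from level $h$, where the claim is trivial.

Let $X\in\mathcal F(Z,t)$. Call a profile for a child *frequent* if $t$ gives it the count $m$, and *rare* otherwise. Choose a finite set $J$ of children that contains all children with a rare profile under $X$, and $m$ children of each frequent profile. In each child outside $J$, shrink $X$ to a set that is minimal among those with a frequent profile. This is possible by induction, and the resulting set $X'$ is still in $\mathcal F(Z,t)$.

For $Y\subseteq X'$ in $\mathcal F(Z,t)$, let $D(Y)$ be the set of children outside $J$ in which $Y$ differs from $X'$. These children have rare profiles under $Y$, so $|D(Y)|\le|J|$. Choose $Y$ with $|D(Y)|$ as large as possible. Then every subset of $Y$ in $\mathcal F(Z,t)$ agrees with $Y$ outside the finitely many children in $J\cup D(Y)$.

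The members of $\mathcal F(Z,t)$ that agree with $Y$ outside these children form a finite union of finite products of smooth families. So $Y$ includes a minimal one, and that set is minimal in $\mathcal F(Z,t)$. □

## 3. Rayless Theories

In this section we show that, over a rayless theory, every premise acts on the subsets of $P$ as a sentence about a hierarchy. We first remove the quantifiers that range outside $P$, and then analyse the structure that remains.

We use basic stability theory (Pillay, 1996, Chapter 1; Tent & Ziegler, 2012, Chapter 8). A formula $\varphi(\bar x;\bar y)$ is *stable* in a complete theory if no model has infinite sequences with $\varphi(\bar a_i;\bar b_j)\Leftrightarrow i<j$. This notion is symmetric in $\bar x$ and $\bar y$. If $\varphi$ is stable, every $\varphi$-type over any set is definable with parameters from that set. If it is not, then for every infinite $\lambda$ there are more than $\lambda$ such types over some set of size $\lambda$.

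### 3.1 Restricting the Quantifiers to P

The reduction to a single parameter in the next proof follows an idea of Simon (2021).

**Lemma 7 (Stability)** *If $T$ is rayless, every formula of the form $\varphi(\bar x;\bar y)\wedge\bigwedge_i Px_i$ is stable in every completion of $T$.*

**Proof:** Work in a large saturated model of the completion. Suppose first that such a formula is unstable and that $\bar x$ is a single variable.

Say that $\bar b$ *cuts* over a finite set $D$ if there are a $D$-indiscernible sequence $(a_i)_{i\in\mathbf Q\setminus\{0\}}$ in $P$ and a formula $\chi$ over $D$ such that $\chi(a_i,\bar b)\Leftrightarrow i<0$. By instability, Ramsey's theorem and compactness, some tuple cuts. Choose $D$ and $\bar b=\bar b'b$ with $\bar b$ as short as possible. By Ramsey's theorem and compactness again, we may assume that the type over $D\bar b$ of an increasing tuple from the sequence depends only on its numbers of negative and positive indices.

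Suppose that the sequence is not indiscernible over $D\bar b'$. Then for some $n$ and $k$, a formula over $D\bar b'$ distinguishes the increasing $n$-tuples with $k$ negative indices from those with $k-1$. Add to $D$ some $k-1$ terms with index below $-1$ and some $n-k$ terms with index above $1$. The sequence $(a_i)_{0<|i|<1}$ shows that $\bar b'$ cuts over the enlarged set, contrary to minimality. So the sequence is indiscernible over $D\bar b'$, and the single element $b$ cuts over $D\bar b'$.

Absorb $\bar b'$ into the parameters of $\chi$. By indiscernibility there are $b_1,b_2,\dots$ such that $\chi(a_n,b_j)\Leftrightarrow n\le j$ for all positive integers $n,j$. Let $B$ be the set of the $b_j$. Then

$$n\le n'\ \Leftrightarrow\ \forall y\in B\ (\chi(a_{n'},y)\to\chi(a_n,y)).$$

Using $B$ and the set $\{a_1,a_2,\dots\}$, we can define the relation of being neighbours in this order. This gives a ray in $P$, a contradiction.

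It follows that over any set of size $\lambda=2^{\aleph_0}$ there are at most $\lambda$ types of elements of $P$. By induction on the length, the same bound holds for finite tuples from $P$. This proves the lemma for tuples $\bar x$. □

For a finite set $\Phi$ of formulae, let $M_\Phi$ be the structure with domain $P^M$ whose relations are the restrictions to $P^M$ of the relations that the members of $\Phi$ define in $M$. The next proof uses bounded formulae, in the manner of Casanovas and Ziegler (2001).

**Proposition 8 (Reduction to P)** *Let $T$ be rayless. For every sentence $\alpha$ there are a finite set $\Phi$ and a first-order sentence $\theta(X)$ such that, for all $M\models T$ with $P^M\neq\emptyset$ and all $X\subseteq P^M$,*

$$M[X]\models\alpha\ \Leftrightarrow\ M_\Phi\models\theta(X).$$

**Proof:** Let $\varphi(\bar u;\bar y)$ be an $\mathcal L$-formula. By Lemma 7 and definability of types, for every $M\models T$ and every $\bar b$ in $M$ there are a formula $\psi$ and a tuple $\bar c$ in $P^M$ such that $\varphi(\bar u;\bar b)$ and $\psi(\bar u;\bar c)$ agree on all $\bar u$ in $P^M$. By compactness, finitely many formulae $\psi$ suffice for all $M$ and $\bar b$. We call them the *substitutes* for $\varphi$.

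Treat $X$ as a new unary predicate, interpreted inside $P$. A formula is *bounded* if it has the form $\mathsf Q\bar u\in P\ \chi$. Here $\mathsf Q\bar u\in P$ is a string of quantifiers restricted to $P$, and $\chi$ is a Boolean combination of $\mathcal L$-formulae and atoms $Xu$ with $u$ in $\bar u$. We claim that every formula of $\mathcal L\cup\{X\}$ is equivalent to a bounded one in the structures under consideration.

The atom $Xy$ is equivalent to $\exists u\in P\,(u=y\wedge Xu)$. Since $P$ is non-empty, bounded formulae are closed under Boolean connectives, up to equivalence. It remains to treat $\exists y\,\mathsf Q\bar u\in P\ \chi$, where the $\mathcal L$-formulae in $\chi$ are $\varphi_i(\bar u;y\bar w)$ for $i\le k$.

Choose a substitute $\psi_i(\bar u;\bar z_i)$ for each $\varphi_i$, and let $\chi'$ result from $\chi$ by making these replacements. Let $\delta(\bar z_1\dots\bar z_k\bar w)$ be the $\mathcal L$-formula

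$$\exists y\bigwedge_{i\le k}\forall\bar u\in P\ \big(\varphi_i(\bar u;y\bar w)\leftrightarrow\psi_i(\bar u;\bar z_i)\big).$$

The given formula is equivalent to the disjunction, over all choices of substitutes, of the bounded formulae

$$\exists\bar z_1\dots\bar z_k\in P\ \mathsf Q\bar u\in P\ (\delta\wedge\chi').$$

This proves the claim. Now replace $P$ by $X$ in $\alpha$ and take an equivalent bounded sentence. Let $\Phi$ consist of the $\mathcal L$-formulae in its matrix, and obtain $\theta$ by reading them as atomic. □

### 3.2 Blocks

The relations in $\Phi$ can have large arity even when $\mathcal L$ is binary. We therefore need the following general form of the theorem of Ossona de Mendez et al. (2025).

**Theorem 9 (Structure)** *Let $U$ be a theory in a finite relational language. Suppose that no expansion of a model of $U$ by unary predicates contains an $\eta$-ray, for any formula $\eta$. Then there is an $h$ such that every model of $U$ is $h$-hierarchical.*

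The proof occupies this subsection and the next. The idea of decomposing a structure into independent pieces over an elementary submodel comes from Baldwin and Shelah (1985). For graphs, such pieces are related to finite sets of parameters by Gajarský et al. (2023).

Fix a completion of $U$ with infinite models. It is stable: add infinitely many unary predicates to the language and apply Lemma 7, with $P$ interpreted as the whole domain. Let $N$ be a large saturated and strongly homogeneous model of the completion. By a *submodel* we mean a small elementary submodel of $N$. Let $r\ge2$ bound the arities, and write $\mathrm{qf}(\bar a/C)$ for the quantifier-free type of $\bar a$ over $C$.

We write $A\downarrow_C B$ for nonforking independence, and use the following standard facts.

- Independence has symmetry, transitivity, finite character and the extension property. The type of a finite tuple over any set does not fork over some countable subset.
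- A type over a submodel $C$ has a unique nonforking extension to any larger set. This is the extension that is finitely satisfiable in $C$.
- For each atomic $\varphi(\bar x;\bar w)$ there is a quantifier-free $\delta_\varphi(\bar w;\bar z)$, namely a majority vote over a fixed number of instances of $\varphi$, with the following property. For every submodel $C$ and tuple $\bar y$ there is a $\bar c$ in $C$ such that

$$\varphi(\bar y;\bar w)\ \leftrightarrow\ \delta_\varphi(\bar w;\bar c)\tag{1}$$

holds whenever $\bar w\downarrow_C\bar y$, and in particular for all $\bar w$ in $C$.

Two formulae over $C$ that agree on $C$ are equivalent. So $\bar c$ in (1) can be chosen to depend only on $\varphi$ and $\mathrm{qf}(\bar y/C)$. It follows that independent realizations of two quantifier-free types $p,q$ over $C$ always have the same joint quantifier-free type, which we denote by $p\otimes q$. This product is commutative and associative, and it commutes with restriction to subtuples.

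**Definition 10 (Bonds and blocks)** *Let $C$ be a submodel. Disjoint finite sets $Y,Z\subseteq N\setminus C$ are* free *if $\mathrm{qf}(YZ/C)=\mathrm{qf}(Y/C)\otimes\mathrm{qf}(Z/C)$. A* bond *is a non-empty subset of $N\setminus C$ with at most $r$ elements that cannot be partitioned into two non-empty free sets. For $W\subseteq N\setminus C$, the graph $G(W)$ on $W$ joins two distinct elements if they lie in a common bond contained in $W$. The* blocks *over $C$ are the connected components of $G(N\setminus C)$.*

The sets $Y,Z$ are free exactly when, for every atomic $\varphi$ and every $\bar y$ in $Y$, some $\bar c$ in $C$ makes (1) true for all $\bar w$ in $C\cup Z$. Hence one fixed formula, with predicates for $C$ and $W$, defines the edges of $G(W)$.

**Lemma 11** *The following hold for all submodels $C$.*

1. *The components of every $G(W)$ have diameter at most $d$, for a number $d$ that does not depend on $C$ or $W$.*
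2. *The quantifier-free type over $C$ of a tuple in $N\setminus C$ is the product of the types of its parts in the different blocks.*
3. *Two elements of the same block are not independent over $C$.*
4. *If $\bar y$ lies in a block $X$ and $\bar z$ lies outside $X$, then $\bar y\downarrow_C\bar z$.*
5. *Every block over a submodel $C'\supseteq C$ is contained in a block over $C$.*

**Proof:** 1. Shortest paths are induced paths. If their lengths were unbounded, compactness would give a ray in a model of $U$ expanded by two unary predicates.

2. It suffices to show that disjoint sets $Y,Z$ are free if no bond in $Y\cup Z$ meets both. Freeness is checked on atomic formulae, so we may assume that $|Y\cup Z|\le r$, and that both sets are non-empty. We use induction on this size. Since $Y\cup Z$ is not a bond, it has a partition into non-empty free sets $Y',Z'$. Apply the induction hypothesis inside $Y'$ and inside $Z'$. The type of $Y\cup Z$ is then the product of the types of the four intersections, and regrouping the factors shows that $Y,Z$ are free.

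3. Suppose that $a\downarrow_C b$, and that $a,b$ are connected in $G(W)$ for a finite $W$. By extension, choose sets $W_1,\dots,W_n$ and elements $b_0,\dots,b_n$ as follows. Over $C$, the triple $(W_i,b_{i-1},b_i)$ has the type of $(W,a,b)$ for odd $i$ and of $(W,b,a)$ for even $i$. Moreover $W_{i+1}\downarrow_{Cb_i}W_{\le i}$.

Transitivity gives $W_{\ge i+1}\downarrow_{Cb_i}W_{\le i}$ for all $i$. Since $b_{i+1}\downarrow_C b_i$, we get $b_{i+1}\downarrow_C W_{\le i}$. Together with $W_{\ge i+2}\downarrow_{Cb_{i+1}}W_{\le i}$, this yields

$$W_{\ge i+2}\downarrow_C W_{\le i}.$$

Let $V=\bigcup_iW_i$, and let the index of $v\in V$ be the least $i$ with $v\in W_i$. The indices occurring in a bond in $V$ are consecutive, since a gap would divide it into free sets. So they differ by less than $r$. Now $b_0$ has index 1 and $b_n$ has index at least $n-1$. These elements are connected in $G(V)$, at distance at least $(n-2)/r$. For large $n$ this contradicts item 1.

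4. Choose an automorphism $\sigma$ over $C$ with $\sigma\bar y\downarrow_C\bar y\bar z$. By item 3, the block $\sigma X$ contains no element of $\bar y\bar z$. Let $\tau$ be $\sigma$ on $X$, $\sigma^{-1}$ on $\sigma X$, and the identity elsewhere. By item 2, $\tau$ preserves atomic formulae, so it is an automorphism. It fixes $C\bar z$ and sends $\bar y$ to $\sigma\bar y$. Hence $\bar y\downarrow_C\bar z$.

5. Let $a,b\notin C'$, and let $X$ be a block over $C$ containing $a$ but not $b$. By item 4, $\{a\}\cup(C'\cap X)$ and $\{b\}\cup(C'\setminus X)$ are independent over $C$. So $a\downarrow_{C'}b$, and item 3 puts them in different blocks over $C'$. □

By item 1, lying in the same block over $C$ is expressed by a single formula with a predicate for $C$. This makes two applications of compactness possible.

**Lemma 12** *There are no submodels $C_0\subseteq C_1\subseteq\cdots$, elements $a_j\in C_{j+1}$ and element $a$ such that, for all $j$, the elements $a$ and $a_j$ lie in the same block over $C_j$.*

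**Proof:** With a predicate for each $C_j$, the situation is described by first-order axioms. If it occurred, compactness would give such a chain indexed by $\omega_1$, which we may take inside $N$. By Lemma 11.3, the type of $a$ over $C_{j+1}$ forks over $C_j$ for every $j<\omega_1$. But its type over $\bigcup_jC_j$ does not fork over some countable subset, and that subset lies in one $C_j$. This is a contradiction. □

**Lemma 13** *The tuples of length at most $r$ in a block $X$ over $C$ have only finitely many quantifier-free types over $C$.*

**Proof:** Suppose that infinitely many types occur for some length, and fix $a\in X$. Take a submodel $N_0\supseteq C$ containing $a$, representatives of infinitely many of these types, and bonds that connect their entries to $a$ in at most $d$ steps.

Having different quantifier-free types over $C$ is a first-order property in the pair $(N_0,C)$. So this pair has an elementary extension $(N_1,C_1)$ in which more than $2^{|C|}$ tuples, with all entries within distance $d$ of $a$, have distinct quantifier-free types over $C_1$. Embed $N_1$ elementarily in $N$ over $N_0$. Then $C_1$ is a submodel, and by Lemma 11.5 all these tuples lie in $X$.

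The type of $C_1$ over $N_0$ is finitely satisfiable in $C$, so $a\downarrow_C C_1$. By Lemma 11.3, $C_1$ is disjoint from $X$. By Lemma 11.4, all the tuples are then independent of $C_1$ over $C$. Their types over $C_1$ are therefore determined by their types over $C$, of which there are at most $2^{|C|}$. This is a contradiction. □

### 3.3 From Blocks to Hierarchies

Blocks are defined over an infinite set $C$. We will now replace it by a finite set. Definable means definable with parameters.

**Definition 14 (Splitting)** *A subset $X$ of a structure is* detached *over a finite set $S$ if, for $\bar y$ in $X$ and $\bar z$ outside $X$, the type $\mathrm{qf}(\bar y\bar z/S)$ depends only on $\mathrm{qf}(\bar y/S)$ and $\mathrm{qf}(\bar z/S)$. A* splitting *consists of a definable equivalence relation on the structure and a finite set $S$ over which all its classes, with at most one exception, are detached.*

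Detachment need only be checked for tuples of length at most $r$. So for a definable set it is a first-order property of the parameters. The function that gives the joint type of such tuples is the *table* of $X$. If $S$ is listed in order and its size is bounded, there are finitely many possible tables.

A set detached over $S$ is also detached over every finite $S'\supseteq S$. To see this, append $S'\cap X$ to $\bar y$ and $S'\setminus X$ to $\bar z$.

**Lemma 15** *Every block $X$ over $C$ is a class of a splitting of $N$ that is defined over $C$.*

**Proof:** Consider the finitely many types of Lemma 13. Choose a finite $S\subseteq C$ such that:

- (a) their restrictions to $S$ are distinct;
- (b) $S$ contains the tuples $\bar c$ of (1) for all these types and all atomic formulae;
- (c) for every partition of a bond in $X$ into non-empty sets $Y,Z$, an instance of (1), with $\bar c$ as in (b), fails for some $\bar y$ in $Y$ and $\bar w$ in $S\cup Z$.

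Condition (c) requires only finitely many elements, since it depends only on the type of the bond over $C$.

By Lemma 11.4, (1) holds for all $\bar y$ in $X$ and all $\bar w$ outside $X$. Here $\bar c$ lies in $S$ and depends only on $\varphi$ and $\mathrm{qf}(\bar y/S)$. Hence $X$ is detached over $S$.

Call a set a *copy* if, suitably enumerated, it has the same quantifier-free type over $S$ as a bond in $X$. A copy $W$ that meets $X$ is contained in $X$. Otherwise the failure of (1) provided by (c) would transfer to $W\cap X$ and $S\cup(W\setminus X)$, which we have just excluded. By (a), such a copy is itself a bond.

Join two elements of $N$ if they lie in a common copy. This graph is definable over $S$, and $X$ is one of its components, of diameter at most $d$. Take as classes all components that have diameter at most $d$ and are detached over $S$, and put the remaining elements, if any, in one further class. This partition is definable over $S$, and it is the required splitting. □

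**Definition 16 (Depth)** *A definable set has* depth at most $0$ *if it has at most one element. It has* depth at most $n+1$ *if there is a splitting each of whose classes meets it in a set of depth at most $n$. It is* shallow *if it has depth at most $n$ for some $n$.*

**Lemma 17**

1. *Passing to a definable subset does not increase depth. Finite unions of shallow sets are shallow.*
2. *Suppose that $\varphi(x,\bar b)$ defines a set of depth at most $n$ in $N$. Then there are a number $s$ and a parameter-free formula $\rho$, true of $\bar b$, with the following property. In every structure, if $\rho(\bar b')$ holds, then $\varphi(x,\bar b')$ defines a set of depth at most $n$, and this is witnessed by splittings with $|S|\le s$.*

**Proof:** 1. The first claim is immediate by induction. If $Y$ and $Z$ have depth at most $n$ and $k$, then $Y\cup Z$ has depth at most $n+k+1$, by induction on $n$. For $Y=\{v\}$, split the structure into $\{v\}$ and its complement, with $S=\{v\}$. For $n>0$, use the splitting given for $Y$.

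2. For $n=0$, let $\rho$ say that the set has at most one element. For the induction step, let the splitting be given by $E(x,y,\bar e)$, with $S$ listed in $\bar e$. For each $c\in N$, the induction hypothesis applied to $\varphi(x,\bar b)\wedge E(x,c,\bar e)$ gives a formula true of $\bar b\bar ec$. By saturation, finitely many of these formulae cover all $c$. Let $\rho$ say that there is an $\bar e$ which defines a splitting and for which every $c$ satisfies one of them. Take the largest of the finitely many bounds involved. □

**Proof of Theorem 9:** We first show that $N$ is shallow. Suppose it is not. Call a complete 1-type *deep* if none of its formulae defines a shallow set. By Lemma 17.1, a set of formulae over a submodel extends to a deep type whenever none of its finite conjunctions defines a shallow set. A deep type over $C$ is not realized in $C$.

Start with a deep type $p_0$ over a submodel $C_0$. Given a deep type $p_j$ over $C_j$, let $a_j$ realize it. Let $X_j$ be the block of $a_j$ over $C_j$, and let $E_j$ be the equivalence relation given by Lemma 15.

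We claim that $Y\cap X_j$ is not shallow for any set $Y$ defined by a formula of $p_j$. Suppose that it has depth at most $n$. By Lemma 17.2, some formula of $p_j$ defines a set $Y'$ such that, for every $c\in Y'$, the $E_j$-class of $c$ meets $Y$ in a set of depth at most $n$. Then $Y\cap Y'$ has depth at most $n+1$. This is impossible, as $p_j$ is deep.

So $p_j\cup\{E_j(x,a_j)\}$ extends to a deep type $p_{j+1}$ over a submodel $C_{j+1}\supseteq C_j\cup\{a_j\}$. A realization of $\bigcup_jp_j$ contradicts Lemma 12. Hence $N$ is shallow.

By Lemma 17.2, our completion contains a sentence all of whose models have depth at most $n$, by splittings with $|S|\le s$, for fixed $n\geq 1$ and $s$. Let $K$ be such a model. We build a tree with root $K$. For a node $Y$ of level $i<n$, choose a splitting which witnesses that $Y$ has depth at most $n-i$. The children of $Y$ are its non-empty intersections with the classes. The nodes of level $n$ are singletons.

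List the finite set of the splitting chosen at $Y$ as $S_Y$, and enlarge it so that it begins with the list of the parent of $Y$. Then $|S_Y|\le ns$. Label each child of $Y$ with the table of its class over $S_Y$, or with a special mark if that class is not detached. Colour each element of $K$ by the labels and the lengths of the lists along its branch, together with its quantifier-free type over the last list. The number of colours is bounded independently of $K$.

For a tuple $\bar x$ in a node $Y$ of level less than $n$, the type $\mathrm{qf}(\bar x/S_Y)$ is determined by the colours of its entries and by the levels at which they share a node. This follows by induction from the leaves. The types over $S_Y$ of the parts of $\bar x$ in the children are known from the colours or from the induction hypothesis. Start with the part in the specially marked child, if there is one, and add the other parts one at a time using their tables.

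Applied to the root, this shows that each relation of $K$ is quantifier-free definable from the colours and the levels of the tree. So $K$ is $h$-hierarchical for an $h$ independent of $K$.

Thus every completion of $U$ contains a sentence whose models are all $h$-hierarchical for some fixed $h$. For a completion with a finite model this is trivial. By compactness, $U$ implies a finite disjunction of such sentences, and we take the largest $h$. □

**Corollary 18** *If $T$ is rayless and $\Phi$ is finite, there is an $h$ such that $M_\Phi$ is $h$-hierarchical for every $M\models T$ with $P^M\ne\emptyset$.*

**Proof:** Let $U$ be the common theory of these structures. By compactness, every model $K$ of $U$ embeds in some $M_\Phi$. A ray in a unary expansion of $K$ would give a ray in $P^M$, after naming the image of $K$ and the added subsets by fresh predicates. So Theorem 9 applies. □

## 4. Conservativity

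We can now determine the background theories over which circumscription behaves well.

**Theorem 19 (Dichotomy)** *Under Assumption 1, the following are equivalent for circumscription over a background theory $T$.*

1. *$T$ is rayless.*
2. *The logic is smooth.*
3. *Cautious Monotonicity holds: if $\varphi$ and $\beta$ are preferential consequences of $\alpha$, then $\beta$ is a preferential consequence of $\alpha\wedge\varphi$.*
4. *Every upward persistent sentence is conservative.*
5. *Every sentence consistent with $T$ has a minimal model satisfying $T$.*
6. *For every sentence $\alpha$ there is a first-order sentence $\alpha^*$ of $\mathcal L$ such that a model of $T$ is a minimal model of $\alpha$ if and only if it satisfies $\alpha^*$.*

**Proof:** "$1\Rightarrow2$" Let $M\models T\cup\{\alpha\}$. If $P^M$ is empty, $M$ is minimal. Otherwise, by Proposition 8 and Corollary 18, the sets $X\subseteq P^M$ with $M[X]\models\alpha$ are the solutions of a first-order sentence in a hierarchy on $P^M$. By Proposition 6 there is a minimal one.

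"$2\Rightarrow3$" This is due to Kraus, Lehmann, and Magidor (1990). Below a minimal model of $\alpha\wedge\varphi$ lies a minimal model of $\alpha$. The latter satisfies $\varphi$, so the two are equal, and $\beta$ holds in it.

"$2\Rightarrow4$" This is Proposition 29 of Engelfriet (1998). Every model of $\alpha\wedge\varphi$ lies above a minimal model of $\alpha$, and inherits the upward persistent sentences true there.

"$3\Rightarrow5$ and $4\Rightarrow5$" Suppose that $\alpha$ is consistent with $T$ but has no minimal model satisfying $T$. Then every sentence, including $\bot$, is a preferential consequence of $\alpha$. Let $\varphi$ be $\forall x\,(Px\leftrightarrow Qx)$ with $Q$ fresh. Then $\alpha\wedge\varphi$ is consistent with $T$, and all its models are minimal. So $\bot$ is not a preferential consequence of $\alpha\wedge\varphi$, and both 3 and 4 fail.

"$5\Rightarrow1$ and $6\Rightarrow1$" Suppose that $A=\{a_0,a_1,\dots\}$ is an $\eta$-ray in $P^M$, where $M\models T$. After naming $P^M$ by a fresh predicate, we may assume that $P$ does not occur in $\eta$. Name $A$ by another fresh predicate $Q$. By downward persistence, $M[A]\models T$.

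Let $\alpha$ say that $\eta$ defines on $P$ a graph in which one vertex has degree 1 and all others have degree 2. It holds in $M[A]$. In any model of $\alpha$, removing the vertex of degree 1 from $P$ gives another model of $\alpha$. So 5 fails.

Let $\alpha'$ say that $P$ is a non-empty subset of $Q$ that contains all $\eta$-neighbours in $Q$ of its elements. Then $M[A]$ is a minimal model of $\alpha'$. An elementary extension in which $Q$ has a new element is not minimal, since $P$ can be shrunk back to $A$. So 6 fails.

"$1\Rightarrow6$" Take $\Phi$ and $\theta$ from Proposition 8, and $h$ from Corollary 18. Up to equivalence, there are finitely many ways $\iota$ to define the relations of $\Phi$ without quantifiers in a hierarchy of size $h$. Using symbols outside $\mathcal L$, let $\chi_\iota$ say that these symbols form such a hierarchy on $P$, in which $\iota$ defines the relations of $M_\Phi$. By Proposition 5 there is a first-order sentence $\mu_\iota$ which, given $\chi_\iota$, says that $\theta$ holds of $P$ and of no proper subset.

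Every model of $T$ with $P$ non-empty has an expansion satisfying some $\chi_\iota$. In any such expansion, $\mu_\iota$ holds exactly when the model is a minimal model of $\alpha$. Hence, with primes marking a second copy of the new symbols,

$$T\models\bigvee_\iota(\chi_\iota\wedge\mu_\iota)\ \to\ \bigwedge_\iota(\chi'_\iota\to\mu'_\iota).$$

Compactness and Craig's interpolation theorem give an $\mathcal L$-sentence $\nu$ that lies between the two sides, modulo $T$. It defines the minimal models of $\alpha$ among the models of $T$ with $P$ non-empty. Put $\alpha^*=(\exists x\,Px\wedge\nu)\vee(\neg\exists x\,Px\wedge\alpha)$. □

We return to circumscription over all structures. The conservative formulae are found by using the negation of a conclusion as a background theory.

**Theorem 20 (Conservative formulae)** *Under Assumption 1, the following are equivalent for a sentence $\beta$.*

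1. *$\beta$ is conservative.*
2. *For every sentence $\alpha$: $\alpha\models_P\beta\Leftrightarrow\alpha\models\beta$.*
3. *$\beta$ is upward persistent, and for every formula $\eta(x,y)$ there is an $n$ such that $\mathit{Path}_n(\eta)\models\beta$.*

**Proof:** "$1\Rightarrow2$" Suppose $\alpha\models_P\beta$, and let $\varphi$ be $\forall x\,(Px\leftrightarrow Qx)$ with $Q$ fresh. Then $\alpha\wedge\varphi\models_P\beta$. Every model of $\alpha$ becomes a minimal model of $\alpha\wedge\varphi$ by reinterpreting $Q$. So $\alpha\models\beta$. The other direction is trivial.

"$2\Rightarrow1$" Classical entailment is monotonic.

"$2\Leftrightarrow3$" Assume 2. Let $\beta_Q$ be $\beta$ with $P$ replaced by a fresh $Q$, and let $\alpha$ be $\beta_Q\wedge\forall x\,(Qx\to Px)$. In its minimal models $P$ equals $Q$, so $\alpha\models_P\beta$. Therefore $\alpha\models\beta$, which says that $\beta$ is upward persistent.

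So under either condition, $T=\{\neg\beta\}$ is a background theory. Condition 2 says that every sentence consistent with $T$ has a minimal model satisfying $T$. The second part of condition 3 says that $T$ is rayless. These are equivalent by Theorem 19. □

By Lyndon's (1959) theorem, in the form used by Engelfriet (1998, Proposition 32), a sentence is upward persistent exactly when it is equivalent to one that is positive in $P$. Whether the conservative sentences have a similar description depends on the language.

**Theorem 21 (Syntactic characterization)** *Under Assumption 1, let $k$ be the number of predicates of $\mathcal L$ of arity at least two, not counting equality.*

1. *If $k=0$, a sentence is conservative if and only if it is equivalent to one that is positive in $P$.*
2. *If $k$ is infinite, a sentence is conservative if and only if it is equivalent to $\pi\vee\exists^{\ge n}x\,Px$ for some $n$ and some $\pi$ positive in $P$.*
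3. *Otherwise, the set of conservative sentences is $\Pi^0_2$-complete. In particular, there is no recursively enumerable set $\Gamma$ such that the conservative sentences are exactly those equivalent to a member of $\Gamma$.*

**Proof:** 1. On any ray we could find $a_i$ and $a_j$, with $j>i+2$, that satisfy the same predicates from $\eta$. Exchanging them preserves $\eta$. But $\eta(a_i,a_{i+1})$ holds and $\eta(a_j,a_{i+1})$ does not. So there are no rays, and Theorem 20 applies.

2. Sentences of the stated form satisfy condition 3 of Theorem 20. Conversely, let $\beta$ be conservative, and let $R$ be a non-unary predicate not occurring in it. For $\eta=R(x,y,\dots,y)$ there is an $n$ with $\mathit{Path}_n(\eta)\models\beta$. Since $R$ can be reinterpreted freely, $\exists^{\ge n+1}x\,Px\models\beta$. Take for $\pi$ a positive equivalent of $\beta$.

3. Upward persistence and classical entailment are recursively enumerable, so condition 3 of Theorem 20 is $\Pi^0_2$. For hardness we reduce the $\Pi^0_2$-complete problem of whether program $e$ halts on every input.

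We use one binary predicate $R$. If only a predicate of higher arity is available, read $Rxy$ as $R(x,y,\dots,y)$ and require $R$ to fail on all other tuples. The finitely many other non-unary predicates are required to be empty. In addition to these requirements, the sentence $\gamma_e$ says the following.

- The domain is divided by a unary predicate into a *base* and a set of *points*.
- On the base, $R$ and some unary predicates other than $P$ code a model of Robinson's arithmetic, with auxiliary elements for tuples and their argument positions. One number $m$ is marked, and it fails the usual $\Sigma_1$ formula "$e$ halts on input $m$".
- Each point has an $R$-edge to exactly one element of the base. This element is a number, the *level* of the point. There are no edges from the base to points.
- For each number $i$, the edges from level $i$ to level $i+1$ form a bijection between these levels. Every other edge between points has both ends in level $m$.
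- Every element of $P$ is a point of level 0.

The sentence $\gamma_e$ is downward persistent. By Theorem 20, it suffices to show that $\{\gamma_e\}$ is rayless if and only if $e$ halts on every input.

Suppose that $e$ does not halt on input $m$. Take the standard model of arithmetic with $m$ marked. Make all levels countably infinite, let $R$ form a ray on level $m$, and let $P$ be level 0. A formula can follow the bijections for $m$ steps from $x$ and from $y$, and then test $R$. It defines a ray in $P$.

Now suppose that $e$ halts on every input, and let $M\models\gamma_e$. Robinson's arithmetic proves all true $\Sigma_1$ sentences, so $m$ is nonstandard. Each point of level 0 starts a *thread* through the standard levels. The only edges at a point of a thread are the edges of the thread and the edge to its level.

Let $\eta$ have quantifier rank $q$, and put $\ell=2^{q+1}$. Call two points $a,b$ of level 0 *similar* if, at each level below $\ell$, their threads agree on the unary predicates in $\eta$. There are finitely many similarity classes. We claim that $\eta(a,c)\Leftrightarrow\eta(b,c)$ whenever $a,b$ are similar and $c$ is a third point of level 0.

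For $i<\ell$, let $\tau_i$ exchange the two threads on levels $0,\dots,i$ and fix everything else. It preserves all predicates in $\eta$, except for edges between levels $i$ and $i+1$. Consider the $q$-round Ehrenfeucht–Fraïssé game from $(a,c)$ and $(b,c)$. Duplicator maintains an interval $I$ of levels containing no chosen point, starting with $\{1,\dots,\ell-1\}$. If Spoiler chooses a point whose level is in $I$, she removes that level and keeps the larger remaining interval. She then answers according to $\tau_i$ for $i\in I$; all these maps agree on the chosen elements. After $q$ rounds $I$ is still non-empty, so the final position is a partial isomorphism. This proves the claim.

An $\eta$-ray in $P^M$ would contain similar points $a_i,a_j$ with $j>i+2$. This contradicts the claim for $c=a_{i+1}$. So $\{\gamma_e\}$ is rayless, and the reduction $e\mapsto\neg\gamma_e$ is correct.

Finally, the sentences equivalent to a member of a recursively enumerable set form a recursively enumerable set, which cannot be $\Pi^0_2$-complete. □

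## 5. Practical Implications

Engelfriet (1998) suggests that a theorem prover should recognize conservative conclusions and pass them to a classical prover. His justification assumes that the preference order is expressible in the language, which fails for full circumscription. Theorem 20 shows that, under Assumption 1, the method is nevertheless correct. It also shows that the conservative sentences are exactly the conclusions for which the method is correct on all premises.

Recognizing these sentences is a separate matter. In the first two cases of Theorem 21, the designer can use the given normal forms. In the third case, every sound syntactic test that can be carried out by an algorithm misses some conservative sentence, together with all its equivalents.

It may therefore be better to examine the background theory once. If it is rayless, every positive conclusion can be kept when the premise grows, and Cautious Monotonicity is available. Every query about a premise $\alpha$ is also equivalent to a classical query about $T\cup\{\alpha^*\}$. We have not given bounds on the size of $\alpha^*$, so the last observation does not by itself promise a gain in efficiency.

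As an example, suppose that the only non-unary predicates are finitely many nested equivalence relations, such as belonging to the same species, genus and family. The unary predicates of a premise can be treated as colours, so Proposition 6 shows that the logic is smooth. By contrast, the theory of linear orders is not rayless, since a subset of order type $\omega$ carries a definable ray. Only the part of a model inside $P$ needs to be simple. The rayless theories in the proof of Theorem 21 contain arithmetic, and circumscription over them is still first-order.

## 6. Conclusions and Further Research

We have characterized the conservative formulae for the circumscription of one unary predicate, in relational languages with infinitely many unary predicates. An upward persistent conclusion can be lost only if some model that refutes it has a definable ray in the minimized predicate. Over background theories in the sense of Definition 3, the same obstruction accounts for every failure of smoothness, of Cautious Monotonicity, of consistency and of first-order definability.

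Our proofs of necessity use fresh unary predicates. In a fixed finite language, condition 3 of Theorem 20, with $\eta$ ranging over all extensions by unary predicates, remains sufficient. It would be interesting to know whether a fixed number of unused predicates makes it necessary as well.

We have not treated minimized predicates of higher arity, predicates that are allowed to vary, or domain circumscription. In the last case the argument faces an additional difficulty, since removing an element from the domain may change the meaning of the formula that defines a ray.
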